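# Deadline-Driven Scheduling of Soft Real-Time Sporadic Tasks on Unrelated Multiprocessors with No Utilization Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

On an unrelated multiprocessor, execution speed depends on both the task and the processor. Global EDF bounds the response times of every feasible implicit-deadline sporadic task system on identical and uniform multiprocessors. On unrelated ones, the known guarantee for an EDF variant, Unr-EDF, requires spare capacity, and it was left open whether this is necessary. We show that it is not, when jobs may be preempted and migrated.

Our scheduler, GEDF-U, gives a job with deadline $d$ the fixed weight $\exp(-d/K)$ and maximizes total weighted speed. It coincides with global EDF on identical and uniform multiprocessors. For every speed matrix there is a constant $C$ such that, if $K$ is at least $C$ times the largest period, every feasible task system has tardiness at most $K\ln C$. We also bound the tardiness of Unr-EDF, for every feasible task system, by the largest period times a constant of the speed matrix. Neither constant depends on the utilizations. Both grow very quickly with the number $n$ of tasks, and for Unr-EDF exponential growth is unavoidable. Finally, we give a frame-based scheduler that is also not told any execution cost and achieves response times of $O(\log n)$ task periods. This order is optimal among deterministic schedulers that are not told the costs.

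## 1 Introduction

The cores of a heterogeneous chip often differ in more than clock frequency. A core with a large cache may suit one task, while a core with wide vector units suits another. The *unrelated* multiprocessor model describes such platforms by giving each task its own speed on each processor. Identical multiprocessors, uniform multiprocessors (one speed per processor) and affinity masks are special cases.

A soft real-time (SRT) task system is correctly scheduled if its response times are bounded. A scheduler has *no utilization loss*, or is *SRT-optimal*, if it achieves this for every feasible task system. The global earliest-deadline-first (GEDF) scheduler is SRT-optimal on identical multiprocessors [2], although it knows no execution cost and acts only when jobs are released or completed. Tong and Liu [1] asked whether a suitable processor selection rule preserves this optimality on heterogeneous multiprocessors. We answer the question for unrelated multiprocessors, with a rule that selects jobs and processors together.

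**Key observation.** Consider two processors and four tasks, each of which needs one unit of work per time unit. Tasks $\tau_1,\tau_2$ have speed 2 on the first processor and speed 1 on the second. For $\tau_3,\tau_4$ the speeds are reversed. The system is feasible, because each pair can share its preferred processor.

Suppose that $\tau_1$ and $\tau_2$ hold the two earliest deadlines. Running both completes three units of work per time unit while four arrive. The deficit is permanent, since no assignment completes more than four. Thus *urgency must be traded against speed, and at full load the total capacity lost in these trades must be finite.*

It is natural to turn deadlines into weights and maximize weighted speed. The difficulty is that a deadline reveals a task's lateness only to within a period, so near-ties between assignments may be resolved wrongly forever. We show that the weights can be consistently replaced by nearby ones for which every near-tie is an exact tie. For the new weights, the scheduler's choice is always optimal.

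**Overview of related work.** The scheduler GEDF-H of [1] handles uniform multiprocessors under a restriction on the number of high-utilization tasks. Yang and Anderson [3] proved preemptive GEDF SRT-optimal on all uniform multiprocessors. Tang, Voronov and Anderson [4] obtained polynomial tardiness bounds for this case and for affinity masks.

For unrelated multiprocessors, the same authors introduced Unr-EDF [5], which is the closest work to ours. Their tardiness bound diverges as the spare capacity or the smallest utilization tends to zero. They left SRT-optimality open and reported simulations that suggest it. When execution costs are known, optimal table-driven schedules can be obtained by linear programming [6, 7].

Maximizing weighted service is the Max-Weight principle [8], and exponential weights have been used in wireless scheduling [9]. Boundedness without slack is known for several related processes with linear weights. Examples are the perceptron cycling theorem [10], the Max-Weight fluctuation bound of Sharifnassab, Tsitsiklis and Golestani [11], and the greedy vector balancing bound of Czerwiński et al. [12]. From this work we take the idea of treating nested subspaces at rapidly increasing radii.

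The constants in those results depend on the inner product or the queue weights, which in our problem are set by the utilizations. Our argument is uniform over all utilizations and also covers exponential weights. These two features are what allow fixed job weights that are chosen without knowing execution costs.

**Contribution.** We consider preemptive, migratory scheduling of $n$ implicit-deadline sporadic tasks with largest period $p_{\max}$.

- GEDF-U has no utilization loss once $K/p_{\max}$ is at least a constant of the speed matrix (Theorem 1).
- Unr-EDF has no utilization loss, which settles the question left open in [5]. Its tardiness is at most $p_{\max}$ times a constant of the speed matrix (Theorem 2).
- These constants are very large. With spare capacity, a much smaller $K$ suffices for GEDF-U (Theorem 3). At full load, the tardiness of Unr-EDF can be exponential in $n$ even with speeds in $\{0,1,2\}$ (Theorem 4).
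- A scheduler that uses frames and remembers past execution achieves response times of $O(\log n)$ periods without being told execution costs (Theorem 5). The matching deterministic lower bound is an instance of one due to Shmoys, Wein and Williamson [13].

**Organization.** Sec. 2 gives the model and Sec. 3 the schedulers. Sec. 4 proves the two optimality theorems. Sec. 5 studies the size of the bounds, and Sec. 6 concludes. Theorem 5 is proved in the appendix.

## 2 System Model

There are $n$ tasks $\tau_1,\dots,\tau_n$ and $m$ processors $M_1,\dots,M_m$. On $M_j$, task $\tau_i$ completes $s_{ij}\ge 0$ units of work per time unit. We call $S=(s_{ij})$ the *speed matrix* and denote its largest entry by $s_{\max}$. A constant that depends on $S$ may in particular depend on $n$ and $m$.

Task $\tau_i$ has execution cost $e_i>0$, period $p_i>0$ and utilization $u_i=e_i/p_i$. It releases jobs at nonnegative times that are at least $p_i$ apart. A job needs a positive amount of work, at most $e_i$, and its deadline is $p_i$ after its release. Its *response time* is the time from release to completion. Its *tardiness* is the amount, if any, by which it misses its deadline.

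The jobs of a task execute in order. A task is *pending* if it has a released, unfinished job, and the oldest such job is *ready*. For a pending task, $r_i(t)$ and $d_i(t)$ denote the release time and deadline of its ready job. The work that this job has received by time $t$ is $c_i(t)$.

An *assignment* matches some tasks to distinct processors. Its *rate vector* $y$ has $y_i=s_{ij}$ if $\tau_i$ is matched to $M_j$, and $y_i=0$ if $\tau_i$ is unmatched. Let $Y$ be the finite set of rate vectors. It is closed under setting coordinates to zero.

At each instant, a schedule uses an assignment of pending tasks. The assignment changes finitely often in any bounded interval. Preemptions and migrations take no time.

**Definition 1.** The task system is *feasible* if
$$u=(u_1,\dots,u_n)\in\operatorname{conv}Y. \tag{1}$$

**Definition 2.** A scheduler is *cost-oblivious* if it uses only $S$, the periods, and the past releases, executions and completions. It is told neither the $e_i$ nor the work needed by an unfinished job.

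We write $[n]=\{1,\dots,n\}$, $u(A)=\sum_{i\in A}u_i$ and $U_{sum}=u([n])$. The norm $\|\cdot\|$ is the maximum norm.

**Example 1.** In the four-task system of Sec. 1, $u=\frac12(2,0,2,0)+\frac12(0,2,0,2)$. Hence (1) holds, and it fails if any utilization is increased.

**Model explanation.** By the Birkhoff–von Neumann theorem, (1) is the usual linear programming condition [6, 7]: there are time fractions $f_{ij}\ge0$, with all row and column sums at most 1, such that $\sum_j s_{ij}f_{ij}\ge u_i$ for all $i$.

The condition is necessary for bounded response times. Suppose that jobs are released periodically, need their full cost, and have bounded response times. Then the average rate vector over $[0,t]$ lies in $\operatorname{conv}Y$ and tends to $u$. A scheduler that bounds response times under (1) therefore has no utilization loss.

## 3 A GEDF-Based Scheduling Algorithm for Unrelated Multiprocessors

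**GEDF-U description.** The scheduler has one parameter $K>0$. A job with deadline $d$ has weight $\exp(-d/K)$ throughout its lifetime. At every release and completion, GEDF-U chooses an assignment of pending tasks that maximizes
$$\sum_{i\text{ pending}}\exp(-d_i(t)/K)\,y_i. \tag{2}$$
Ties are broken arbitrarily.

Each decision is one maximum-weight bipartite matching. The objective does not change between these events, so the assignment maximizes (2) at all times. GEDF-U is cost-oblivious and needs no timers. It also extends GEDF:

**(P0)** On an identical or uniform multiprocessor, for every $K$ and up to ties, GEDF-U runs the ready job with the $k$th earliest deadline on the $k$th fastest processor.

This follows from the rearrangement inequality. On unrelated processors, the distance between deadlines matters as well. In Example 1, suppose all tasks are pending and $d_1\le d_2\le d_3\le d_4$. Then GEDF-U runs $\tau_1$ and $\tau_2$ together only if $d_3-d_2\ge K\ln2$.

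**Unr-EDF description.** For a pending task with latest release $r$, let the *pseudo-deadline* $D_i(t)$ be the first of $r+p_i,r+2p_i,\dots$ that exceeds $t$. Unr-EDF [5] maximizes $\sum_i W_i(t)y_i$, where
$$W_i(t)=p_{\max}+D_i(t)-d_i(t)$$
for pending tasks and $W_i(t)=0$ for the others. Since $t<D_i(t)\le t+p_i$ and $D_i(t)\ge d_i(t)$, every pending task satisfies
$$W_i(t)\ge p_{\max},\qquad 0\le W_i(t)-(t-d_i(t))\le 2p_{\max}. \tag{3}$$
We use no other property of these weights, and our upper bound covers the following larger class.

**Definition 3.** A scheduler is *$\eta$-linear* if it always maximizes $\sum_iW_i(t)y_i$ for some weights such that $|W_i(t)-(t-d_i(t))|\le\eta$ for pending tasks and $W_i(t)=0$ for the others.

By (3), Unr-EDF is $2p_{\max}$-linear.

## 4 Schedulability Analysis

Fix a feasible task system and a schedule. For the analysis only, number the tasks so that
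$$u_1\ge u_2\ge\dots\ge u_n. \tag{4}$$
We attach to each state of the schedule a weight vector called its *anchor*. The proof has four steps.

1. Describe the ties between assignments so that a new tie can be created without destroying recorded ones (Lemma 1).
2. Bound from above the distance between the anchor and the ideal weights (Lemma 2).
3. Show that every comparison not tied at the anchor has enough margin to survive the scheduler's errors (Lemma 3).
4. Deduce that a potential function never increases (Lemma 4), and determine the response time bounds.

**Definition 4.** The *normalized lag* of a pending task is
$$x_i(t)=\max\{0,\ t-r_i(t)-c_i(t)/u_i\}.$$
If $\tau_i$ is not pending, then $x_i(t)=0$.

The vector $x(t)$ is right-continuous, satisfies $x(0)=0$, and has the following properties.

**(P1)** If $\tau_i$ is pending, then $t-d_i(t)\le x_i(t)\le t-d_i(t)+p_i$. Hence, if $x_i(t)\le X$ for all $t$, every job of $\tau_i$ has response time at most $p_i+X$.

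**(P2)** Apart from a locally finite set of instants, time splits into open intervals on which the rate vector $y$ is constant and each $x_i$ is either identically zero or positive with slope $1-y_i/u_i$. No $x_i$ ever jumps upward.

Property (P1) follows from $0\le c_i(t)\le e_i$. In (P2), only the jumps need checking. When a task starts or stops being pending, its new value is 0. When a job with deadline $d$ completes at $t$ and its successor, released at $r\ge d$, becomes ready, we have $x_i(t)=t-r\le t-d\le x_i(t^-)$.

### 4.1 Ties

Let $\mathcal F$ be the finite set of nonzero linear forms on $\mathbb R^n$ of the two kinds
$$g\mapsto\langle g,y'-y\rangle\quad(y,y'\in Y),\qquad\qquad g\mapsto g_i\quad(i\in[n]).$$
The next lemma closes $\mathcal F$ under elimination of variables, as in cylindrical algebraic decomposition [14]. Informally, $A(g)$ is the set of coordinates of $g$ that are determined by a tie with earlier coordinates.

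**Lemma 1.** *There are a constant $\kappa\ge1$, depending only on $S$, and sets $A(g)\subseteq[n]$ for $g\in\mathbb R^n$, with the following properties.*

*(a) $A(0)=[n]$. For each $i$, the set $\{g:i\in A(g)\}$ is closed, and membership in it depends only on $g_1,\dots,g_i$.*

*(b) Let $h\in\mathcal F$ and $g,w\in\mathbb R^n$ satisfy $h(g)\ne0$ and $h(g)h(w)\le0$. Then there are $i\notin A(g)$ and $g'\in\mathbb R^n$ such that*
$$g'_j=g_j\ \ (j<i),\qquad A(g')\supseteq A(g)\cup\{i\},\qquad\|g'-g\|\le\kappa\|g-w\|.$$

*If all speeds lie in $\{0,1,\dots,s\}$ with $s\ge1$, one can take $\kappa=n^{2n}(2s)^{n2^n}$.*

*Proof.* The *index* of a nonzero form $h$ is the largest $i$ for which $g_i$ has a nonzero coefficient. Call that coefficient *leading*, and let $\bar h$ be $h$ divided by it.

Define finite sets $H_n,H_{n-1},\dots,H_1$ in this order. The set $H_i$ consists of the forms $\bar h$, where $h$ has index $i$ and either belongs to $\mathcal F$ or is the difference of two distinct members of one $H_j$ with $j>i$. Note that any two distinct members of $H_j$ differ by a nonzero form of index less than $j$.

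Choose $\Gamma\ge1$ to bound the sum of the absolute coefficients of every member of every $H_i$. Choose it also so that the leading coefficient of every such difference has absolute value at least $1/\Gamma$. Put
$$A(g)=\{i:\text{ some member of }H_i\text{ vanishes at }g\}.$$
Each $H_i$ is finite, contains the form $g_i$, and involves only $g_1,\dots,g_i$. This proves (a).

For (b), let $\delta=\|g-w\|$. The sign condition gives
$$0<|\bar h(g)|\le|\bar h(g)-\bar h(w)|\le\Gamma\delta.$$
Start with $f=\bar h$. Suppose that $f\in H_j$, $f(g)\neq0$ and $j\in A(g)$. Choose $f'\in H_j$ with $f'(g)=0$, and replace $f$ by $\overline{f-f'}$. The new form lies in some $H_{j'}$ with $j'<j$. Its value at $g$ is nonzero and has grown in absolute value by a factor of at most $\Gamma$. After at most $n-1$ replacements we reach $f\in H_i$ with $i\notin A(g)$ and $|f(g)|\le\Gamma^n\delta$.

Set $g'_j=g_j$ for $j<i$ and $g'_i=g_i-f(g)$, so that $f(g')=0$. Define the coordinates $j>i$ in increasing order.

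- If $j\notin A(g)$, set $g'_j=g_j$.
- If $j\in A(g)$, take $f_j\in H_j$ with $f_j(g)=0$, and choose $g'_j$ so that $f_j(g')=0$.

In both cases $|g'_j-g_j|\le\Gamma\max_{l<j}|g'_l-g_l|$. Thus $\|g'-g\|\le\Gamma^{2n}\delta$, and by construction $A(g')\supseteq A(g)\cup\{i\}$. Let $\kappa$ be the largest value of $\Gamma^{2n}$ over the $n!$ numberings of the tasks. It depends only on $S$.

For integer speeds, put $b_n=s$ and $b_{i-1}=2b_i^2$. The identity $h/a-h'/a'=(a'h-ah')/(aa')$ shows inductively that every member of $H_i$ is the normalization of an integer form with coefficients at most $b_i$ in absolute value. It also shows that a difference within $H_j$ has leading coefficient at least $1/b_j^2$ in absolute value. Since $2b_1=(2s)^{2^{n-1}}$, we may take $\Gamma=n(2s)^{2^{n-1}}$. ∎

### 4.2 Upper Bound

To treat both schedulers at once, we convert lags to weights through a general function. Let $\psi:[-2,2]\to\mathbb R$ be continuous, with $\psi(0)=0$ and $\psi(b)-\psi(a)\ge b-a$ whenever $a\le b$. For $a,b\in[-2,2]$, put
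$$R(a)=\int_0^a\psi(\xi)\,d\xi,\qquad B(a,b)=\int_b^a\bigl(\psi(\xi)-\psi(b)\bigr)\,d\xi.$$
The first inequality below follows from the assumption on $\psi$. Let $\omega$ be a nondecreasing function for which the second holds:
$$\tfrac12(a-b)^2\le B(a,b)\le\omega(|a-b|). \tag{5}$$

Let $N=2^n$. A *ladder* is a sequence $0<\rho_0<\dots<\rho_N\le\frac12$ such that
$$\rho_{k+1}\ge3\kappa\rho_k,\qquad\rho_{k+1}^2>2n^2\,\omega(3\kappa\rho_k)\qquad(0\le k<N). \tag{6}$$
These conditions do not involve the utilizations. We work under the following assumption, which Sec. 4.4 verifies for each scheduler.

**(A)** There are $\psi$, $\omega$, a ladder and a number $T>0$ with the following property. Whenever $x(t)\in[0,T\psi(1)]^n$, define the *ideal weights* $z(t)\in[0,1]^n$ by $x_i(t)=T\psi(z_i(t))$. Then the rate vector at time $t$ maximizes $\langle w,\cdot\rangle$ over $Y$ for some $w$ with $\|w-z(t)\|\le\rho_0$.

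Let $0=\sigma_0<\sigma_1<\dots<\sigma_L=U_{sum}$ be the distinct subset sums of the utilizations, so that $L<N$. Define a continuous function $\beta$ on $[0,U_{sum}]$ by $\beta(0)=0$ and
$$\beta'=\frac{\rho_k^2}{2n}\quad\text{on }(\sigma_{k-1},\sigma_k),\qquad 1\le k\le L.$$
It is increasing and convex. Its slope jumps at every subset sum, however close these sums are. This is what makes the final bound independent of the utilizations.

**Definition 5.** For $z\in[0,1]^n$ and $g\in[-2,2]^n$, let
$$G(g,z)=\beta\bigl(u(A(g))\bigr)+\sum_iu_i\bigl(g_i\psi(z_i)-R(g_i)\bigr).$$
The *potential* is $V(z)=\max_{g\in[-2,2]^n}G(g,z)$. Any maximizer is an *anchor* of $z$.

Anchors exist because $G$ is upper semicontinuous in $g$, by Lemma 1(a). The potential is continuous because $G$ is continuous in $z$, uniformly in $g$.

Since $a\psi(b)-R(a)=b\psi(b)-R(b)-B(a,b)$, the anchors of $z$ are exactly the maximizers over $[-2,2]^n$ of
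$$\beta\bigl(u(A(g))\bigr)-\sum_iu_iB(g_i,z_i). \tag{7}$$
The first term rewards ties, and the second charges for moving away from $z$.

**Lemma 2.** *If $g$ is an anchor of $z$ and $u(A(g))=\sigma_k$, then $\|g-z\|\le\rho_k$.*

*Proof.* Fix $i$ and let $g'=(g_1,\dots,g_{i-1},z_i,\dots,z_n)$. By Lemma 1(a), $A(g')$ contains every member of $A(g)$ that is smaller than $i$. By (4), $u(A(g'))\ge\sigma_k-nu_i$.

The function $\beta$ is increasing and has slope at most $\rho_k^2/(2n)$ to the left of $\sigma_k$. So passing from $g$ to $g'$ lowers the reward in (7) by at most $u_i\rho_k^2/2$. Since $g$ maximizes (7),
$$\tfrac12u_i(g_i-z_i)^2\le\sum_{j\ge i}u_jB(g_j,z_j)\le\tfrac12u_i\rho_k^2.$$
Dividing by $u_i/2$ gives the claim. ∎

### 4.3 Lower Bound

We next bound from below the service that the scheduler provides, measured by the anchor.

**Lemma 3.** *Let $g$ be an anchor of $z$, and let $\|w-z\|\le\rho_0$.*

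*(a) If $h\in\mathcal F$ and $h(g)\ne0$, then $h(g)h(w)>0$.*

*(b) We have $g\ge0$, and $g_i=0$ whenever $z_i=0$.*

*(c) If $y$ maximizes $\langle w,\cdot\rangle$ over $Y$, then $\langle g,y\rangle\ge\langle g,u\rangle$.*

*Proof.* Let $u(A(g))=\sigma_k$. By Lemma 2, $\|g-w\|\le\rho_k+\rho_0\le2\rho_k$.

Suppose that (a) fails, and take $i$ and $g'$ from Lemma 1(b). Then
$$\|g'-z\|\le2\kappa\rho_k+\rho_k\le3\kappa\rho_k\le\rho_{k+1}\le\tfrac12,$$
so $g'\in[-2,2]^n$. We compare $g'$ with $g$ in (7).

We have $u(A(g'))\ge\sigma_k+u_i$. To the right of $\sigma_k$, the slope of $\beta$ is at least $\rho_{k+1}^2/(2n)$. The reward therefore rises by at least $u_i\rho_{k+1}^2/(2n)$.

The vectors $g$ and $g'$ agree before coordinate $i$. By (4) and (5), the charge rises by at most
$$\sum_{j\ge i}u_jB(g'_j,z_j)\le nu_i\,\omega(3\kappa\rho_k).$$
By (6), this is less than the rise in reward. This contradicts the maximality of $g$ and proves (a).

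For (b), apply (a) with $w=z$ to the form $g_i$. If $g_i\neq0$, then $g_iz_i>0$. As $z_i\ge0$, both factors are positive.

For (c), suppose that $\langle g,y'-y\rangle>0$ for some $y'\in Y$. Then (a) gives $\langle w,y'-y\rangle>0$, contrary to the choice of $y$. So $y$ maximizes $\langle g,\cdot\rangle$ over $Y$, and hence over $\operatorname{conv}Y$, which contains $u$. ∎

### 4.4 Determining the Response Time Bounds

**Lemma 4.** *Under Assumption (A), $x_i(t)\le T\psi(\frac12)$ for all $i$ and $t$.*

*Proof.* Consider any interval $[0,t^*]$ on which $\|x(t)\|\le T\psi(1)$. We first show that $V(z(t))$ is nonincreasing there.

Let $t'<t$, and let $g$ be an anchor of $z(t)$. Then
$$V(z(t))-V(z(t'))\le G(g,z(t))-G(g,z(t'))=\frac1T\sum_iu_ig_i\bigl(x_i(t)-x_i(t')\bigr). \tag{8}$$

Suppose that $t'$ and $t$ lie in the same open interval of (P2), with rate vector $y$. If $x_i$ vanishes on that interval, then $g_i=0$ by Lemma 3(b). Otherwise $x_i$ has slope $1-y_i/u_i$. The right side of (8) therefore equals
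$$\frac{t-t'}{T}\,\langle g,u-y\rangle.$$
This is at most 0 by (A) and Lemma 3(c).

At a jump, (8) holds with the left limit $x(t^-)$ in place of $x(t')$. Its right side is again at most 0, because $g\ge0$ and all jumps are downward. Since $V$ is continuous and $x$ is right-continuous, $V(z(t))$ is nonincreasing on $[0,t^*]$.

By Lemma 3(b), the only anchor of $z(0)=0$ is $g=0$. Also, $G(0,z)=\beta(U_{sum})$ for every $z$. Hence
$$\beta(U_{sum})=G(0,z(t))\le V(z(t))\le V(0)=\beta(U_{sum}).$$
Thus $0$ is an anchor of $z(t)$. Lemma 2 gives $\|z(t)\|\le\rho_L\le\frac12$, so $\|x(t)\|\le T\psi(\frac12)$ on $[0,t^*]$.

Finally, suppose that $\|x(t)\|$ ever reaches $T\psi(1)$. Since there are no upward jumps, there is a first time $t^*$ at which it equals this value. That contradicts the bound just proved. So the bound holds for all time. ∎

**Theorem 1.** *For every speed matrix $S$ there is a constant $C\ge2$ with the following property. For every feasible task system on $S$ and every $K\ge Cp_{\max}$, the response time of $\tau_i$ under GEDF-U is at most $p_i+K\ln C$.*

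*Proof.* For $0<\varepsilon\le\frac12$, let $\Lambda=40n^2\kappa^2\ln(3/\varepsilon)$. Fix $\varepsilon$ so small that
$$\Lambda\,\varepsilon^{2^{-N}}\le\tfrac12. \tag{9}$$
This is possible because the left side tends to 0 with $\varepsilon$. The choice depends only on $S$. Put $C=1/\varepsilon$, $T=K/3$ and
$$\psi(a)=3\operatorname{sgn}(a)\ln(1+|a|/\varepsilon).$$
On $[-2,2]$ we have $\psi'(a)=3/(\varepsilon+|a|)\ge1$ and $|\psi|\le3\ln(3/\varepsilon)$. So (5) holds with $\omega(\delta)=6\delta\ln(3/\varepsilon)$.

Let $\rho_k=\Lambda(\varepsilon/\Lambda)^{2^{-k}}$. This sequence increases from $\rho_0=\varepsilon$, and $\rho_N\le\frac12$ by (9). Moreover,
$$\rho_{k+1}^2=\Lambda\rho_k>36n^2\kappa\rho_k\ln(3/\varepsilon)=2n^2\omega(3\kappa\rho_k),$$
and $\rho_{k+1}\ge\sqrt\Lambda\,\rho_k\ge3\kappa\rho_k$. The sequence is therefore a ladder.

The ideal weights are $z_i=\varepsilon(\exp(x_i/K)-1)$. Put $w_i=\varepsilon\exp((t-d_i(t))/K)$ for pending tasks and $w_i=0$ for the others. These are the weights of (2) multiplied by a common positive factor, so GEDF-U maximizes $\langle w,\cdot\rangle$ over $Y$.

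If $\tau_i$ is not pending, then $w_i=z_i=0$. If it is pending, (P1) gives $w_i=(z_i+\varepsilon)\exp(-\theta)$ with $0\le\theta\le p_i/K\le\varepsilon$. For $z_i\le1$ it follows that
$$w_i-z_i\le\varepsilon,\qquad z_i-w_i\le z_i(1-\exp(-\theta))\le\varepsilon.$$
Hence (A) holds. Lemma 4 gives $x_i(t)\le K\ln(1+1/(2\varepsilon))\le K\ln C$, and (P1) completes the proof. ∎

Thus $K$ can be fixed from the speed matrix and an upper bound on the periods. The same scheduler then works for all feasible execution costs.

**Theorem 2.** *Let $C'=(4n\kappa)^{2^n}$, which depends only on $S$. For every feasible task system, the response time of $\tau_i$ under any $\eta$-linear scheduler is at most $p_i+C'(\eta+p_{\max})$. In particular, Unr-EDF is SRT-optimal, with tardiness at most $3C'p_{\max}$.*

*Proof.* Take $\psi(a)=a$, $\omega(\delta)=\delta^2/2$ and $\rho_k=\frac12(4n\kappa)^{k-N}$. This is a ladder, since $4n\kappa\ge3\kappa$ and
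$$\rho_{k+1}^2=16n^2\kappa^2\rho_k^2>9n^2\kappa^2\rho_k^2=2n^2\omega(3\kappa\rho_k).$$

Let $T=(\eta+p_{\max})/\rho_0$ and $w=W(t)/T$. By (P1) and Definition 3, $\|W(t)-x(t)\|\le\eta+p_{\max}$. Hence $\|w-z(t)\|\le\rho_0$, and (A) holds. Lemma 4 gives $x_i(t)\le T/2=C'(\eta+p_{\max})$. For Unr-EDF, take $\eta=2p_{\max}$. ∎

Apart from the explicit value of $\kappa$, these proofs use only that $Y$ is a finite set of nonnegative vectors closed under setting coordinates to zero. Theorems 1 and 2 therefore hold for any such $Y$, with constants depending on $Y$. One example is rigid gang scheduling, where $Y$ lists the sets of tasks that fit on the platform together and (2) is a knapsack problem.

## 5 Magnitude of the Response Time Bounds

The constants above prove optimality, but they are far too large to use as design values. For integer speeds at most $s$, Lemma 1 gives $C'=(2s)^{O(n4^n)}$. For fixed $s$, the constant $C$ obtained from (9) is triply exponential in $n$. This section examines when smaller bounds are possible.

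**Systems with spare capacity.** A standard drift argument gives a much smaller bound for GEDF-U when there is slack. It depends only logarithmically on the speeds and utilizations.

**Theorem 3.** *Let $0<\delta\le1$, $(1+\delta)u\in\operatorname{conv}Y$ and $K\ge4p_{\max}/\delta$. Under GEDF-U, the response time of $\tau_i$ is at most*
$$p_i+K\ln\Bigl(1+\frac{2ms_{\max}}{\delta u_i}\Bigr).$$

*Proof.* Let $\lambda_i=\exp(x_i/K)$ and $\Psi=\sum_iu_i(\lambda_i-1)$. Put $w_i=\exp((t-d_i(t))/K)$ for pending tasks and $w_i=0$ for the others.

On an interval of (P2), let $I=\{i:x_i>0\}$. By (P1), $(1-\delta/4)\lambda_i\le w_i\le\lambda_i$ for $i\in I$, and $0\le w_i\le1$ for $i\notin I$. Since $\langle w,y\rangle\ge(1+\delta)\langle w,u\rangle$ and $(1+\delta)(1-\delta/4)\ge1+\delta/2$,
$$\sum_{i\in I}\lambda_iy_i\ge\langle w,y\rangle-ms_{\max}\ge(1+\delta/2)\sum_{i\in I}\lambda_iu_i-ms_{\max}.$$
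Therefore
$$K\Psi'=\sum_{i\in I}\lambda_i(u_i-y_i)\le ms_{\max}-\delta\Psi/2.$$
As $\Psi$ starts at 0 and never jumps upward, $\Psi\le2ms_{\max}/\delta$ at all times. The claim follows from $u_i(\lambda_i-1)\le\Psi$ and (P1). ∎

**Fully loaded systems under Unr-EDF.** The constant in Theorem 2 cannot be made polynomial in $n$, nor independent of the speeds.

**Theorem 4.** *For all integers $n,s\ge2$ there is a feasible system with $m=n$, speeds in $\{0,1,s\}$ and $e_i=p_i=1$ for all $i$, in which some job has response time at least $(s-1)s^{n-2}-1$ under Unr-EDF.*

*Proof.* Let $s_{ii}=1$ for all $i$ and $s_{i,i+1}=s$ for $i<n$. All other speeds are 0. Every task releases a job of work 1 at each time $0,1,2,\dots$. The system is feasible because $u=\mathbf 1=(1,\dots,1)\in Y$.

We first show that Unr-EDF uses the rate vector $\mathbf1$ at some time. Let $g_i=s^i$ and $y\in Y\setminus\{\mathbf1\}$. We have $y_n\ne s$, and $y_i=s$ implies $y_{i+1}\neq1$. So every maximal run of entries $s$ is followed by a zero, and $y$ has at least one zero.

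A zero in position $l$, together with the possibly empty run before it, contributes at most
$$(s-1)(s+\dots+s^{l-1})-s^l=-s$$
to $\langle g,y-\mathbf1\rangle$. Hence $\langle g,y\rangle\le\langle g,u\rangle-s$. If $\mathbf1$ were never used, the $g$-weighted backlog would grow without bound, contradicting Theorem 2.

Let $t$ be a time at which $\mathbf1$ is used. All tasks are then pending, so $W_1(t)\ge1$ by (3). For each $l\ge2$, the vector $(s,\dots,s,0,1,\dots,1)$ with its zero in position $l$ belongs to $Y$. Maximality of $\mathbf1$ gives
$$W_l(t)\ge(s-1)\bigl(W_1(t)+\dots+W_{l-1}(t)\bigr).$$
Each partial sum of the weights is thus at least $s$ times the previous one, so $W_n(t)\ge(s-1)s^{n-2}$. By (3), the ready job of $\tau_n$ was released at least $W_n(t)-1$ time units before $t$. ∎

**The cost of not knowing execution costs.** Cost-obliviousness does not itself force exponential response times. If a scheduler may divide time into frames and remember one number per task, a logarithmic bound is possible.

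**Theorem 5.** *(a) For every frame length $\Delta>0$ there is a deterministic cost-oblivious scheduler, using a table of at most $n+1$ assignments per frame, under which every task $\tau_i$ of every feasible system has response time at most*
$$p_i+2\Delta+(p_i+\Delta)\ln n.$$
*For $\Delta=\min_jp_j$, this is at most $(3+2\ln n)\,p_i$.*

*(b) For $n=m=4^\ell$ there is a uniform multiprocessor on which every deterministic cost-oblivious scheduler has a response time of at least $\ell/20$ for some feasible system with all periods equal to 1.*

## 6 Conclusion

Deadline-driven preemptive scheduling loses no utilization on unrelated multiprocessors. This holds for Unr-EDF and, with a sufficiently large $K$, for GEDF-U, which has fixed job weights and agrees with GEDF on identical and uniform platforms. The tardiness bounds do not depend on the utilizations. Among all deterministic cost-oblivious schedulers, the best worst-case response time is $\Theta(\log n)$ periods.

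Two quantitative questions remain. For bounded integer speeds, the worst-case tardiness of Unr-EDF lies between exponential and doubly exponential in $n$. We also do not know whether any cost-oblivious scheduler with fixed job weights has a polynomial bound at full load.

## References

[1] G. Tong and C. Liu. Supporting soft real-time sporadic task systems on heterogeneous multiprocessors with no utilization loss. arXiv:1405.7322, 2014.

[2] U. Devi and J. Anderson. Tardiness bounds under global EDF scheduling on a multiprocessor. *Real-Time Systems* 38, 2008.

[3] K. Yang and J. Anderson. On the soft real-time optimality of global EDF on uniform multiprocessors. *RTSS*, 2017.

[4] S. Tang, S. Voronov and J. Anderson. GEDF tardiness: Open problems involving uniform multiprocessors and affinity masks resolved. *ECRTS*, 2019.

[5] S. Tang, S. Voronov and J. Anderson. Extending EDF for soft real-time scheduling on unrelated multiprocessors. *RTSS*, 2021.

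[6] E. Lawler and J. Labetoulle. On preemptive scheduling of unrelated parallel processors by linear programming. *Journal of the ACM* 25, 1978.

[7] S. Baruah. Feasibility analysis of preemptive real-time systems upon heterogeneous multiprocessor platforms. *RTSS*, 2004.

[8] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37, 1992.

[9] S. Shakkottai and A. Stolyar. Scheduling for multiple flows sharing a time-varying channel: The exponential rule. *AMS Translations, Series 2*, 207, 2002.

[10] H. Block and S. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS* 26, 1970.

[11] A. Sharifnassab, J. Tsitsiklis and S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. *Stochastic Systems* 10, 2020. arXiv:1810.09180.

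[12] W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota and Ł. Orlikowski. Greedy vector balancing. arXiv:2606.17991, 2026.

[13] D. Shmoys, J. Wein and D. Williamson. Scheduling parallel machines on-line. *SIAM Journal on Computing* 24, 1995.

[14] G. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Automata Theory and Formal Languages*, LNCS 33, 1975.

## Appendix: Analysis of Cost-Oblivious Scheduling with Frames

**Scheduler description.** Let $\hat e_i(t)$ be the largest amount of work that any single job of $\tau_i$ has received by time $t$, with $\hat e_i(0)=0$. At the start of each frame $[k\Delta,(k+1)\Delta)$, the scheduler does the following.

1. Put $\hat u_i=\hat e_i/p_i$ for all $i$.
2. For each $i$, find by linear programming a vector $y^{(i)}\in\operatorname{conv}Y$ with $y^{(i)}\ge\hat u$ whose $i$th coordinate is as large as possible.
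3. Write $\bar y=\frac1n\sum_iy^{(i)}$ as a convex combination of at most $n+1$ rate vectors, using Carathéodory's theorem.
4. Run each corresponding assignment for its share of the frame. A processor idles while its assigned task is not pending.

Since $u\ge\hat u$ and $u\in\operatorname{conv}Y$, the unknown vector $u$ is a candidate in step 2. So $y^{(i)}$ exists and $y^{(i)}_i\ge u_i$. Consequently,
$$\bar y_i\ge\max\{\hat u_i,\ u_i/n\}. \tag{10}$$

**Proof of Theorem 5(a).** Fix $\tau_i$ and let $b(t)=\max\{\hat e_i(t),e_i/n\}$. This function is continuous and nondecreasing, with values in $[e_i/n,e_i]$. The total increase of $\ln b$ is therefore at most $\ln n$.

Take a job released at $r$ and unfinished at $t>r$. Let $t_0\le r$ be the earliest time such that $\tau_i$ is pending throughout $[t_0,t]$. All work on $\tau_i$ in this interval belongs to jobs released in $[t_0,r]$, and there are at most $(r-t_0)/p_i+1$ of them. With $y_i(\xi)$ the rate at which $\tau_i$ executes, we estimate
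$$J=\int_{t_0}^t\frac{y_i(\xi)}{b(\xi)}\,d\xi$$
in two ways.

First consider one job. Let $b$ grow from $b_0$ to $b_1$ during the part of $[t_0,t]$ in which this job is ready. When the job has received work $c$, we have $b\ge\max\{b_0,c\}$, and its total work in the interval is at most $b_1$. It thus contributes at most
$$\int_0^{b_1}\frac{dc}{\max\{b_0,c\}}=1+\ln(b_1/b_0).$$
Summing over the jobs gives
$$p_iJ\le r-t_0+p_i+p_i\ln n. \tag{11}$$

Next consider a frame contained in $[t_0,t]$, during which $b$ grows from $b_0$ to $b_1$. The task is pending throughout, so by (10) it receives at least $\Delta b_0/p_i$ work. The frame contributes at least
$$\frac{\Delta}{p_i}\cdot\frac{b_0}{b_1}\ge\frac\Delta{p_i}\bigl(1-\ln(b_1/b_0)\bigr).$$
These frames have total length at least $t-t_0-2\Delta$. Summing over them gives
$$p_iJ\ge t-t_0-2\Delta-\Delta\ln n. \tag{12}$$
Together, (11) and (12) yield $t-r\le p_i+2\Delta+(p_i+\Delta)\ln n$. ∎

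**Proof of Theorem 5(b).** Shmoys, Wein and Williamson [13] proved a logarithmic lower bound for online makespan on uniform machines. We give a short version in our model.

Let $M_j$ have speed $\alpha_j=j^{-1/2}$. Each task has period 1 and releases one job, at time 0. The execution costs will be a permutation of $\alpha_1,\dots,\alpha_n$, so the system is feasible.

The permutation is chosen adaptively. While $k$ jobs are unfinished, the first to accumulate $\alpha_k$ work is given cost $\alpha_k$ and completes. If several reach this amount together, only one is chosen. The choices are consistent with everything the scheduler has observed. If at some stage no job ever reaches the threshold, assign the remaining costs arbitrarily, and some response time is infinite.

Let $k\in\{4^\ell,4^{\ell-1},\dots,4\}$. When the number of unfinished jobs first equals $k$, each has received at most $\alpha_k$ work. By the time this number falls to $k/4$, the $k/4$ jobs with costs $\alpha_{k/2},\dots,\alpha_{k/4+1}$ must have completed. Each of them needs at least
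$$\alpha_{k/2}-\alpha_k=(\sqrt2-1)/\sqrt k$$
further work. The total rate during this stage is at most $\alpha_1+\dots+\alpha_k\le2\sqrt k$. The stage therefore lasts at least $(\sqrt2-1)/8>1/20$. The $\ell$ stages are disjoint, so the last job has response time at least $\ell/20$. ∎
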